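# Sharp integrability conditions for the differentiability of the control-to-state operator of singular Allen–Cahn systems with dynamic boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an Allen–Cahn system with dynamic boundary condition and initial data separated from the pure phases $\pm1$. The second derivatives of the bulk and surface potentials grow like $(1-|r|)^{-\gamma}$ with $\gamma\ge1$; the logarithmic potential has $\gamma=1$. The control-to-state operator is defined for all square integrable controls, but it is usually differentiated only at bounded ones. We determine how much integrability is needed. Let $\omega$ be the modulus of integrability of a nonzero $L^2$ function. As a map from $L^2$ into the energy space, the operator is strictly Fréchet differentiable at all controls with modulus $O(\omega)$ if and only if $\int_0^1\omega^{-\gamma}\,ds=\infty$. The states may touch the pure phases. In particular, the operator is of class $C^1$ on $L^q$, $2\le q<\infty$, if and only if $1/q+1/\gamma\le1$. For $\gamma=1$ and controls that are $H^1$ in time, the exact condition is $\int_0^1(s\,\omega)^{-1/2}ds=\infty$. The first condition also decides for which of these classes of control bounds the first-order conditions of the sparse tracking problem with Tikhonov term always hold.

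**Key words:** Allen–Cahn equation, dynamic boundary condition, logarithmic potential, unbounded controls, Osgood condition, sparsity.

**AMS (MOS) Subject Classification:** 35K55, 35K67, 49J50, 49K20, 49K40.

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$, let $T>0$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. Writing $\partial_{\bf n}$ for the outward normal derivative and $\Delta_\Gamma$ for the Laplace–Beltrami operator, we consider the system

$$\partial_ty-\Delta y+f'(y)=u\quad\text{in }Q,\tag{1.1}$$

$$\partial_ty_\Gamma-\Delta_\Gamma y_\Gamma+\partial_{\bf n}y+f_\Gamma'(y_\Gamma)=u_\Gamma,\quad y_\Gamma=y_{|\Gamma}\quad\text{on }\Sigma,\tag{1.2}$$

$$y(0)=y_0\ \text{ in }\Omega,\qquad y_\Gamma(0)=y_{0|\Gamma}\ \text{ on }\Gamma.\tag{1.3}$$

It describes a phase transition in a container coupled to one on its wall. The controls are $u$ and $u_\Gamma$, and the values $y=\pm1$ represent the pure phases. We treat potentials for which $f''$ and $f_\Gamma''$ are comparable to $(1-|r|)^{-\gamma}$ near $\pm1$, where $\gamma\ge1$. The main example, with $\gamma=1$, is

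$$f_{\log}(r)=c_1\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big)-c_2r^2,\qquad c_1,c_2>0.\tag{1.4}$$

From now on a single letter denotes a pair consisting of a bulk and a surface function, and $L^q:=L^q(Q)\times L^q(\Sigma)$.

By results of Calatroni and Colli [3] and of Colli and Sprekels [10], the control-to-state operator $\mathcal S:u\mapsto y$ is defined on all of $L^2$. It was shown in [10] to be twice differentiable on $L^\infty$. Sprekels and Tröltzsch [16] proved this again with the implicit function theorem and derived first- and second-order conditions for sparse controls. Both proofs rest on the *separation property*: bounded controls keep the state at a positive distance from $\pm1$. The same property is used for related systems, for instance in [9, 11]. In the proof of their second-order theorem, Sprekels and Tröltzsch point out that they have no second-order differentiability in an $L^q$ space with $q<\infty$.

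This raises a more basic question. *How integrable must a control be for $\mathcal S$ to have a first derivative there, and is separation needed?*

The answer depends on the modulus of integrability

$$\omega_u(s):=\sup\Big\{\iint_E|u|:\ E\subset Q\cup\Sigma,\ |E|\le s\Big\},\tag{1.5}$$

where $|E|$ is the sum of the measures of $E\cap Q$ and $E\cap\Sigma$. We call $\omega(s)=\int_0^s\omega'$ a *modulus* if $\omega'\not\equiv0$ is nonnegative, nonincreasing, and square integrable on $(0,1)$. Thus $\omega_u$ is a modulus for every $u\in L^2\setminus\{0\}$. Let $\mathcal M_\omega$ be the Marcinkiewicz space of all $u$ with $\omega_u\le C\omega$ for some $C$. Under the assumptions (A1) and (A2) of Section 2, we prove the following.

**(I)** As a map from $L^2$ into the energy space, $\mathcal S$ is strictly Fréchet differentiable at every $u\in\mathcal M_\omega$ if and only if

$$\int_0^1\frac{ds}{\omega(s)^\gamma}=\infty.\tag{1.6}$$

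**(II)** If $\gamma=1$, it is strictly Fréchet differentiable at every $u\in\mathcal M_\omega$ with $\partial_tu\in L^2$ if and only if

$$\int_0^1\frac{ds}{\sqrt{s\,\omega(s)}}=\infty.\tag{1.7}$$

**(III)** The first-order conditions of the sparse control problem of [16] hold for all data and all control bounds in $\mathcal M_\omega$ if and only if (1.6) holds. They also hold when there are no control bounds. Here the adjoint state is defined by truncating $f''(y)$ and $f''_\Gamma(y_\Gamma)$.

For the potential (1.4), condition (1.6) is Osgood's condition. It holds if $\exp(\kappa|u|)$ is integrable for some $\kappa>0$, although the whole container may then pass through a pure phase. For controls that are $H^1$ in time, integrability of $\exp(\kappa|u|^{1/2})$ suffices. Neither exponent can be lowered. In particular, even Gâteaux differentiability fails at some controls that belong to every $L^q$ with $q<\infty$.

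In the counterexamples the state touches a pure phase while $f''(y)$ remains integrable. The linearized equation then does not notice the contact, but the constraint $y\le1$ does, and the potential acts like an obstacle. In (I) the contact set is a time slice. In (II) it is a Cantor family of segments that persists in time. Sharpness always refers to the class $\mathcal M_\omega$: we do not characterize the individual points of differentiability. We also do not study second derivatives.

We know of no earlier differentiability criterion for (1.1)–(1.3) that allows contact with the pure phases. The closest results concern other equations.

- Casas and Wachsmuth [5] treat $L^2$ controls for nonlinearities of class $C^1(\mathbb R)$. They avoid differentiating at unbounded controls by proving, for sufficiently integrable targets, that local minimizers are bounded. The first step of our Theorem 4.1 follows a similar strategy.
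- Christof [7] shows that the solution map of $-\Delta y+\operatorname{sign}(y)|y|^a=u$, $0<a<1$, is differentiable everywhere, although its linearization has a singular coefficient. Like him, we pass from fixed directions to Fréchet differentiability by compactness.
- For obstacle problems, one-sided derivatives are the rule; see Mignot [13] and Christof [6]. The double obstacle version of (1.1)–(1.3) is studied in [8].

We use several classical devices. Truncation of nonintegrable potentials is familiar from absorption semigroups [17]. Cutoff functions whose time derivative splits into an integrable part and a divergence come from the theory of parabolic capacity [12, 14]. The logarithmic test in Section 3.2 is adapted from the proof of the strong maximum principle in [2], and capacities of Cantor sets are treated in [4]. The main new ingredients are the estimate near the pure phases in Lemma 3.1 and the choice of scales in Lemma 3.2.

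Section 2 contains the assumptions and some linear estimates. Statements (I) and (II) are proved in Section 3, and (III) in Section 4. The Cantor construction is given in the Appendix.

We use the following notation. Let $X:=\Omega\cup\Gamma$ carry the sum of volume and surface measure, and let $X_t:=X\times(0,t)$. Double integrals without a domain extend over $X_T$, and $\|\cdot\|$ is the norm of $L^2=L^2(X_T)$. We put

$$\mathcal H:=L^2(X),\quad\mathcal V:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):v_\Gamma=v_{|\Gamma}\},\quad\mathcal W:=\mathcal V\cap(H^2(\Omega)\times H^2(\Gamma)).$$

With $Dv:=(\nabla v,\nabla_\Gamma v_\Gamma)$ and $Av:=(-\Delta v,-\Delta_\Gamma v_\Gamma+\partial_{\bf n}v)$, we have $\int_X(Av)w=\int_XDv\cdot Dw$ for $v\in\mathcal W$ and $w\in\mathcal V$. We also need the spaces

$$\begin{aligned}\mathcal Y&:=H^1(0,T;\mathcal H)\cap C^0([0,T];\mathcal V)\cap L^2(0,T;\mathcal W),\\ \mathcal Z&:=H^1(0,T;\mathcal H)\cap L^2(0,T;\mathcal V),\\ \mathcal E&:=C^0([0,T];\mathcal H)\cap L^2(0,T;\mathcal V),\end{aligned}$$

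the last of which is the energy space. Finally, $a\wedge b:=\min\{a,b\}$, and $C$ denotes constants that do not depend on the approximation parameters in use.

## 2 General assumptions and the state system

The following assumptions are in force throughout the paper.

**(A1)** $f,f_\Gamma\in C^3(-1,1)$ and $f'(0)=f_\Gamma'(0)=0$. There are $\gamma\ge1$, $L\ge0$ and $c_*,c^*>0$ such that
$$c_*(1-|r|)^{-\gamma}\le f''(r)+L\le c^*(1-|r|)^{-\gamma}\quad\text{for }|r|<1,$$
and the same inequalities hold for $f_\Gamma$.

**(A2)** $y_0\in\mathcal V$ and $\kappa_0:=1-\|y_0\|_{L^\infty(X)}>0$.

Two potentials of the form (1.4), possibly with different coefficients, satisfy (A1) with $\gamma=1$. Put $\Phi(r):=f'(r)+Lr$ in $\Omega$ and $\Phi(r):=f_\Gamma'(r)+Lr$ on $\Gamma$. Then $\Phi(r)$ has the sign of $r$, and the state system reads

$$\partial_ty+Ay+\Phi(y)-Ly=u,\qquad y(0)=y_0.\tag{2.1}$$

The bulk and surface versions of $|\Phi|$ are comparable, so the domination condition of [10] holds. After an affine change of the state variable, [10, Thms. 2.1(i) and 2.2] give the following.

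**Theorem 2.1.** *For every $u\in L^2$, problem (2.1) has a unique solution $y=\mathcal S(u)\in\mathcal Y$ with $|y|<1$ a.e. in $X_T$. In particular, $\Phi(y)\in L^2$. Moreover, for $c\in L^\infty$, $h\in L^2$ and $z_0\in\mathcal V$, there is a unique $z\in\mathcal Y$ with*

$$\partial_tz+Az+(c-L)z=h,\qquad z(0)=z_0.\tag{2.2}$$

Testing (2.2) with the negative part of $z$ shows that nonnegative data give nonnegative solutions. Consequently, these solutions decrease when $c$ increases. We refer to both facts as the comparison principle. For $z_0=0$ we write $z=\Lambda_ch$, and we put $M:=Te^{LT}$.

**Lemma 2.2.** *Let $0\le c\in L^\infty$, $h\in L^2$ and $z=\Lambda_ch$. With constants independent of $c$, the following statements hold.*

1. *$\|z\|_{\mathcal E}^2\le C\iint|hz|$, and hence $\|z\|_{\mathcal E}\le C\|h\|$.*
2. *$|z|\le\Lambda_c|h|\le\Lambda_0|h|$, and $\Lambda_01\le te^{LT}\le M$.*
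3. *$\iint c|z|w\le C\|h\|\,\|w\|_{\mathcal Z}$ for $0\le w\in\mathcal Z$.*
4. *If $h_n\rightharpoonup0$ in $L^2$, then $\Lambda_{c_n}h_n\to0$ in $\mathcal E$ for every sequence of nonnegative $c_n\in L^\infty$.*

*Proof.* For 1, test with $z$ and use Gronwall's lemma. Statement 2 follows by comparison. For 3 we may assume $h\ge0$. Testing with $w$ gives

$$\iint czw=\iint\big((h+Lz)w+z\,\partial_tw-Dz\cdot Dw\big)-\int_Xz(T)w(T),$$

and 1 applies.

To prove 4, put $z_n:=\Lambda_{c_n}h_n$. By 1, and by 3 with $w=1$, the sequence $z_n$ is bounded in $L^2(0,T;\mathcal V)$, and $\partial_tz_n$ is bounded in $L^1(0,T;(\mathcal V\cap L^\infty(X))^*)$. Hence $\{z_n\}$ is relatively compact in $L^2$ by the Aubin–Lions–Simon lemma [15, Sect. 8, Cor. 4]. The $L^2$-adjoint $\Lambda_{c_n}^*$ solves the same type of problem backward in time. So $\{\Lambda_{c_n}^*\varphi\}$ is also relatively compact for each $\varphi\in L^2$, and $\iint z_n\varphi=\iint h_n\Lambda_{c_n}^*\varphi\to0$. Therefore $z_n\to0$ in $L^2$, and by 1 also in $\mathcal E$. ∎

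**Lemma 2.3.** *Let $c\ge0$ be measurable and finite a.e., and let $z\in\mathcal Y$ satisfy (2.2) a.e. with $h\in L^2$ and $z_0=0$. Then $\Lambda_{c\wedge k}h\to z$ in $\mathcal E$ as $k\to\infty$. In particular, $\|z\|_{\mathcal E}\le C\|h\|$ and $|z|\le\Lambda_0|h|$, and $z\ge0$ if $h\ge0$.*

*Proof.* The equation shows that $cz\in L^2$. Hence $(c-k)^+z\to0$ in $L^2$. Since $z=\Lambda_{c\wedge k}(h-(c-k)^+z)$, Lemma 2.2 gives the result. ∎

The lemma applies to the difference $z=y_1-y_2$ of two states $y_i=\mathcal S(u_i)$, with

$$h=u_1-u_2,\qquad c=c[y_1,y_2]:=\int_0^1\Phi'\big(y_2+s(y_1-y_2)\big)\,ds.\tag{2.3}$$

We finally recall some facts on rearrangements [1]. If $u^\star$ is the decreasing rearrangement of $|u|$, then $\omega_u(s)=\int_0^su^\star$, and

$$\iint\varphi|u|\le\omega_u\Big(\iint\varphi\Big)\quad\text{whenever }0\le\varphi\le1.\tag{2.4}$$

For any modulus $\omega$, the quotient $\omega(s)/s$ is nonincreasing. Since $u^\star(s)\le\omega_u(s)/s$, Hardy's inequality gives $\mathcal M_\omega\subset L^2$. Also, $L^\infty\subset\mathcal M_\omega$.

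## 3 Differentiability of the control-to-state operator

We call $\mathcal S$ *strictly differentiable* at $u$ if there is $D\mathcal S(u)\in\mathcal L(L^2,\mathcal E)$ such that

$$\|\mathcal S(u_1)-\mathcal S(u_2)-D\mathcal S(u)(u_1-u_2)\|_{\mathcal E}=o(\|u_1-u_2\|)\quad\text{as }u_1,u_2\to u\text{ in }L^2.$$

This implies Fréchet differentiability. It also implies that $D\mathcal S(u_n)\to D\mathcal S(u)$ in operator norm whenever $u_n\to u$ are points of differentiability.

### 3.1 Sufficient conditions

We fix $u\in L^2$ and a modulus $\omega$, and assume in this subsection:

**(H)** $|u|\le g+w$ with nonnegative $g\in\mathcal M_\omega$ and $w\in\mathcal Z$, and one of the following holds:

- (a) $\omega$ satisfies (1.6);
- (b) $\gamma=1$, $u\in H^1(0,T;\mathcal H)$, and $\omega$ satisfies (1.7).

The summand $w$ will be needed in Section 4. We put

$$y:=\mathcal S(u),\qquad d:=1-|y|,\qquad b:=\Phi'(y),\qquad\xi_k:=\Lambda_{b\wedge k}1.$$

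Then $d\in\mathcal Z$, $0<d\le1$ a.e., and $c_*d^{-\gamma}\le b\le c^*d^{-\gamma}$. The functions $\xi_k$ decrease to a limit $\xi$ with $0\le\xi\le te^{LT}$, and they converge weakly in $L^2(0,T;\mathcal V)$. Statement 3 of Lemma 2.2 and Fatou's lemma give

$$\xi\,d^{-\gamma}\,\tilde w\in L^1\quad\text{for every }0\le\tilde w\in\mathcal Z.\tag{3.1}$$

We measure the region near the pure phases with the weight $\xi^2$. By (3.1) and Fubini's theorem,

$$\mu(\delta):=\frac1{M^2}\iint_{\{d<\delta\}}\xi^2\qquad\text{satisfies}\qquad\int_0^1\frac{\mu(\delta)}{\delta^{\gamma+1}}\,d\delta<\infty.\tag{3.2}$$

Let $\phi$ be Lipschitz on $[0,1]$ and zero on $[\frac12,1]$, and let $\zeta\in L^2(0,T;\mathcal V)\cap L^\infty$. Testing (2.1) with $-\operatorname{sign}(y)\phi(d)\zeta$ yields

$$\iint\partial_td\;\phi(d)\zeta+\iint Dd\cdot D(\phi(d)\zeta)=\iint\ell\,\phi(d)\zeta,\tag{3.3}$$

where $\ell:=|\Phi(y)|-L|y|-u\operatorname{sign}(y)$. Note that $\ell\in L^2$ and $\ell\ge-L-|u|$.

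**Lemma 3.1.** *For $0<\delta\le\frac12$, we have*

$$\frac1{\delta^2}\iint_{\{d<\delta\}}\xi^2|Dd|^2+\frac1\delta\iint_{\{d<\delta/2\}}\xi^2|\ell|\le\varepsilon_0(\delta)+C\,\frac{\omega(\mu(\delta))}\delta,\tag{3.4}$$

*where $\varepsilon_0$ is bounded and $\varepsilon_0(\delta)\to0$ as $\delta\to0$.*

*Proof.* Put $\psi:=(1-d/\delta)^+$. We test the equation for $\xi_k$ with $2\xi_k\psi^2$, drop the nonnegative terms on the left, and let $k\to\infty$. This gives

$$-\iint\xi^2\partial_t(\psi^2)+\iint D(\xi^2)\cdot D(\psi^2)\le C\iint\psi^2.$$

On the other hand, (3.3) with $\phi(d)=2\psi/\delta$ and $\zeta=\xi^2$ reads

$$2\iint\xi^2|D\psi|^2+\frac2\delta\iint\xi^2\psi\,\ell=-\iint\xi^2\partial_t(\psi^2)-\iint D(\xi^2)\cdot D(\psi^2).$$

The right-hand side is therefore at most

$$C\iint\psi^2-8\iint\xi\psi\,D\xi\cdot D\psi\le C\iint\psi^2+\iint\xi^2|D\psi|^2+16\iint\psi^2|D\xi|^2.$$

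Using $|\ell|\le\ell+2(L+w+g)$, we obtain

$$\iint\xi^2|D\psi|^2+\frac2\delta\iint\xi^2\psi|\ell|\le C\iint_{\{d<\delta\}}\Big(1+|D\xi|^2+\frac{\xi(L+w)}d\Big)+\frac4\delta\iint_{\{d<\delta\}}\xi^2g.$$

The left-hand side dominates that of (3.4). The first integrand on the right belongs to $L^1$ by (3.1), and $|\{d<\delta\}|\to0$. The last term is at most $C\omega(\mu(\delta))/\delta$ by (2.4). ∎

Next we show that the pure phases can be cut off at an arbitrarily small weighted cost.

**Lemma 3.2.** *Let $0\le\bar w\in\mathcal Z$ and $\varepsilon>0$. Then there are $\delta,N>0$, a function $\eta\in\mathcal Z$ with $0\le\eta\le1$ that vanishes outside $\{d\ge\delta,\ \bar w\le N\}$, a function $P_0\in L^1$, and a square integrable vector field $P_1$, such that*

$$\iint\partial_t\eta\;\zeta=\iint(P_0\zeta+P_1\cdot D\zeta)\quad\text{for all }\zeta\in L^2(0,T;\mathcal V)\cap L^\infty,\tag{3.5}$$

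$$\iint(1-\eta)+\iint\xi^2\Psi<\varepsilon,\quad\text{where }\Psi:=|P_0|+|P_1|^2+|D\eta|^2.\tag{3.6}$$

*Proof.* We begin with an elementary observation. Let $\Theta>0$ be nondecreasing on $(0,1)$ with $\int_0^1\Theta^{-\gamma}=\infty$, and let $s_\Theta(\delta)$ be the length of $\{s\in(0,1):\Theta(s)<\delta\}$. By Fubini's theorem,

$$\gamma\int_0^{\delta_0}\frac{s_\Theta(\delta)}{\delta^{\gamma+1}}\,d\delta=\int_0^1\big(\Theta^{-\gamma}-\delta_0^{-\gamma}\big)^+ds=\infty\quad\text{for every }\delta_0>0.\tag{3.7}$$

In the first two steps we disregard $\bar w$.

**Step 1: case (a).** We claim that

$$\liminf_{\delta\to0}\omega(\mu(\delta))/\delta=0.\tag{3.8}$$

Otherwise $\omega(\mu(\delta))\ge\kappa\delta$ for some $\kappa>0$ and all small $\delta$. For $\Theta:=\omega/\kappa$ this implies $s_\Theta(\delta)\le\mu(\delta)$, so that (3.7) contradicts (3.2).

Fix a smooth function $\chi$ with $0\le\chi\le1$, $\chi=0$ on $[0,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$. Put $\eta:=\chi(d/\delta)$. Taking $\phi(d)=\delta^{-1}\chi'(d/\delta)$ in (3.3), we obtain (3.5) with

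$$P_0=\delta^{-1}\chi'(d/\delta)\,\ell-\delta^{-2}\chi''(d/\delta)|Dd|^2,\qquad P_1=-D\eta.$$

Hence $\iint\xi^2\Psi$ is bounded by a constant times the left-hand side of (3.4). By (3.8), a suitable small $\delta$ gives (3.6).

**Step 2: case (b).** We first estimate $\partial_ty$. Let $y_\tau$ and $u_\tau$ be the forward difference quotients in time with step $\tau$. On $(0,T-\tau)$, the function $ty_\tau$ solves (2.2) with $c=c[y(\cdot+\tau),y]$, $h=y_\tau+tu_\tau$ and $z_0=0$. We apply Lemma 2.3 on this interval and let $\tau\to0$, which gives

$$t|\partial_ty|\le w_1:=\Lambda_0\big(|\partial_ty|+t|\partial_tu|\big)\in\mathcal Z.$$

Since $\xi\le te^{LT}$, it follows from (3.1) that

$$\xi^2|\partial_ty|/d\in L^1.\tag{3.9}$$

Now take $\Theta(s):=\sqrt{s\,\omega(s)}$. For small $\delta$ we have $s_\Theta(\delta)\,\omega(s_\Theta(\delta))=\delta^2$. Distinguishing the cases $\mu(\delta)\ge s_\Theta(\delta)$ and $\mu(\delta)<s_\Theta(\delta)$, we find, with $1/0:=\infty$,

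$$\frac{s_\Theta(\delta)}{\delta^2}\le\frac{\mu(\delta)}{\delta^2}+\frac1{\omega(\mu(\delta))}.$$

By (3.2) and (3.7), the nonincreasing function $1/\omega(\mu(\delta))$ is not integrable on any interval $(0,\delta_0)$. With $\delta_j:=2^{-j}$ and $R_j:=1+\omega(\mu(\delta_j))/\delta_j$ for $j\ge1$, this implies $\sum_j1/R_j=\infty$.

For $1\le J\le J'$ put

$$\lambda_j:=\frac{R_j^{-1}}{\sum_{i=J}^{J'}R_i^{-1}},\qquad\eta:=\sum_{j=J}^{J'}\lambda_j\min\big\{1,(d/\delta_{j+1}-1)^+\big\},$$

and let $P_0:=\partial_t\eta$ and $P_1:=0$. Then $\eta=0$ where $d\le\delta_{J'+1}$, and $\eta=1$ where $d\ge\delta_J$. Moreover, $|P_0|\le2\,\mathbf 1_{\{d<\delta_J\}}|\partial_ty|/d$. By (3.9), the sum $\iint(1-\eta)+\iint\xi^2|P_0|$ is less than $\varepsilon/2$ for large $J$, uniformly in $J'$.

The gradients of the summands of $\eta$ live on disjoint sets. Hence (3.4) yields

$$\iint\xi^2|D\eta|^2\le C\sum_{j=J}^{J'}\lambda_j^2R_j=C\Big(\sum_{j=J}^{J'}R_j^{-1}\Big)^{-1},$$

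which is less than $\varepsilon/2$ for large $J'$.

**Step 3.** Put $\pi_N:=\min\{1,(2-2\bar w/N)^+\}$. This function vanishes where $\bar w\ge N$, tends to $1$ a.e., and satisfies $\|\partial_t\pi_N\|+\|D\pi_N\|\le C/N$. We replace $(\eta,P_0,P_1)$ by

$$\big(\eta\pi_N,\ \ P_0\pi_N+P_1\cdot D\pi_N+\eta\,\partial_t\pi_N,\ \ \pi_NP_1\big).$$

This preserves (3.5). The new $\Psi$ converges to the old one in $L^1$ as $N\to\infty$, so (3.6) persists for large $N$. ∎

We call a sequence of nonnegative functions $c_n\in L^\infty$ *admissible* if $c_n\to b$ a.e. and if, for some $0\le\bar w\in\mathcal Z$, it is uniformly bounded on each of the sets $\{d\ge\delta,\ \bar w\le N\}$ with $\delta,N>0$. The sequence $b\wedge n$ is admissible for every choice of $\bar w$.

**Lemma 3.3.** *There is $\Lambda\in\mathcal L(L^2,\mathcal E)$ such that $\Lambda_{c_n}h\to\Lambda h$ in $\mathcal E$ for every admissible sequence and every $h\in L^2$.*

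*Proof.* It suffices to show that $z_n:=\Lambda_{c_n}h$ is a Cauchy sequence in $\mathcal E$. Interlacing $c_n$ with $b\wedge n$ then shows that the limit does not depend on the sequence. By linearity, density and Lemma 2.2, we may assume that $0\le h\le1$. Then $0\le z_n\le M$.

Let $0<\varepsilon\le1$, and take $\eta$ from Lemma 3.2. For fixed $k$ we have $z_n\le\Lambda_{c_n\wedge k}1\le M$, and

$$\Lambda_{c_n\wedge k}1-\xi_k=\Lambda_{c_n\wedge k}\big((b\wedge k-c_n\wedge k)\xi_k\big)\to0\quad\text{in }L^2.$$

Hence $\limsup_n\iint z_n^2\Psi\le\iint\xi_k^2\Psi$. Letting $k\to\infty$, we see that $\iint z_n^2\Psi<\varepsilon$ for large $n$.

Let $n,m$ be large, and let $e$ stand for $z_n$ or for $z_n-z_m$. Then $\iint e^2\Psi\le2\varepsilon$. Using (3.5) with $\zeta=e^2\mathbf 1_{(0,t)}$, we obtain, for every $t$,

$$\Big|\iint_{X_t}e^2\partial_t\eta\Big|+\iint|e|\,|De|\,|D\eta|\le\iint e^2\Psi+3\|De\|\Big(\iint e^2\Psi\Big)^{1/2}\le C\sqrt\varepsilon.\tag{3.10}$$

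We test the equation for $z_n$ with $(1-\eta)z_n$. Since $c_n\ge0$, (3.6) and (3.10) give

$$\sup_t\int_X\big((1-\eta)z_n^2\big)(t)+\iint(1-\eta)|Dz_n|^2\le C\sqrt\varepsilon.\tag{3.11}$$

The difference $e=z_n-z_m$ solves $\partial_te+Ae+(c_n-L)e=(c_m-c_n)z_m$. Testing with $\eta e$, and using (3.10) and Gronwall's lemma, we find

$$\sup_t\int_X(\eta e^2)(t)+\iint\eta|De|^2\le C\sqrt\varepsilon+C\iint\eta\,|c_n-c_m|.\tag{3.12}$$

The $c_n$ are uniformly bounded on $\{\eta\ne0\}$, so the last integral tends to zero. Combining (3.12) with (3.11) for $n$ and for $m$, we conclude that $\limsup_{n,m\to\infty}\|z_n-z_m\|_{\mathcal E}^2\le C\sqrt\varepsilon$, where $C$ does not depend on $\varepsilon$. ∎

**Theorem 3.4** (Differentiability). *Assume (A1) and (A2), and let $u$ satisfy (H). Then $\mathcal S:L^2\to\mathcal E$ is strictly differentiable at $u$, and*

$$D\mathcal S(u)h=\lim_{k\to\infty}\Lambda_{b\wedge k}h\quad\text{in }\mathcal E,\text{ for every }h\in L^2.\tag{3.13}$$

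*Proof.* Let $u_n\ne\tilde u_n$ converge to $u$ in $L^2$, with states $y_n$ and $\tilde y_n$. Put

$$h_n:=\frac{u_n-\tilde u_n}{\|u_n-\tilde u_n\|},\qquad z_n:=\frac{y_n-\tilde y_n}{\|u_n-\tilde u_n\|}.$$

It suffices to prove that $z_n-\Lambda h_n\to0$ in $\mathcal E$ along a subsequence. We may thus assume that $h_n\rightharpoonup h$ in $L^2$ and $\|u_n-u\|+\|\tilde u_n-u\|\le4^{-n}$. Then

$$\bar w:=\Lambda_0\Big(\sum_n2^n\big(|u_n-u|+|\tilde u_n-u|\big)\Big)\in\mathcal Z,$$

and Lemma 2.3 gives $|y_n-y|+|\tilde y_n-y|\le2^{-n}\bar w$. Therefore $c[y_n,\tilde y_n]\to b$ a.e. On $\{d\ge\delta,\ \bar w\le N\}$ we also have $c[y_n,\tilde y_n]\le c^*(2/\delta)^\gamma$ as soon as $2^{-n}N\le\delta/2$.

By Lemma 2.3, there are $k_n\ge n$ such that $c_n:=c[y_n,\tilde y_n]\wedge k_n$ satisfies $\|z_n-\Lambda_{c_n}h_n\|_{\mathcal E}\le1/n$. The sequence $c_n$ is admissible. Lemma 3.3 and statement 4 of Lemma 2.2 yield

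$$\Lambda_{c_n}h_n=\Lambda_{c_n}h+\Lambda_{c_n}(h_n-h)\to\Lambda h\quad\text{in }\mathcal E.$$

Hence $z_n\to\Lambda h$. Finally, choose $l_n$ such that $\|(\Lambda-\Lambda_{b\wedge l_n})(h_n-h)\|_{\mathcal E}\le1/n$. Statement 4 then shows that $\Lambda h_n\to\Lambda h$ as well. ∎

### 3.2 Sharpness of the conditions

**Theorem 3.5** (Loss of differentiability). *Assume (A1) and (A2), and let $\omega$ be a modulus.*

*(a) If (1.6) fails, then there are $u\in\mathcal M_\omega$ and $h\in L^\infty$ such that $\varepsilon\mapsto\mathcal S(u+\varepsilon h)$ is not differentiable at $0$, even in the weak topology of $L^2$.*

*(b) If $\gamma=1$ and (1.7) fails, then the same holds with $h=1$ and some $u\in\mathcal M_\omega\cap H^1(0,T;\mathcal H)$ that is independent of time for $t\ge T/2$.*

*Proof.* In both cases we prescribe the state. Let $\bar y\in\mathcal Y$ solve $\partial_t\bar y+A\bar y=0$ with $\bar y(0)=y_0$. By comparison, $|\bar y|\le1-\kappa_0$. Put $\theta(t):=((1-2t/T)^+)^2$. Given $v\in\mathcal Y$ with $0<v\le\frac12$ a.e., define

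$$\begin{aligned}y&:=\theta\bar y+(1-\theta)(1-v),\\ u&:=\theta'(\bar y-1+v)-(1-\theta)(\partial_tv+Av)+\Phi(y)-Ly.\end{aligned}\tag{3.14}$$

Then (2.1) holds, and

$$y\ge-1+\kappa_0,\qquad1-|y|\ge\tfrac{\kappa_0}2(\theta+v).\tag{3.15}$$

Let $B(v):=\ln(1/v)$ if $\gamma=1$, and $B(v):=v^{1-\gamma}$ if $\gamma>1$. By (A1) and (3.15),

$$|u|\le|\partial_tv+Av|+CB(v).\tag{3.16}$$

If the right-hand side belongs to $\mathcal M_\omega$, then so does $u$, and $y=\mathcal S(u)$.

For $0\le h\le1$ and $\varepsilon>0$, put $z_\varepsilon^\pm:=\pm(\mathcal S(u\pm\varepsilon h)-y)/\varepsilon$. By Lemma 2.3, these functions are bounded in $\mathcal E$ and take values in $[0,M]$. Since no state exceeds $1$,

$$0\le z_\varepsilon^+\le v/\varepsilon\quad\text{for }t\ge T/2.\tag{3.17}$$

If $\varepsilon M\le\kappa_0/2$, then $-1+\kappa_0/2\le\mathcal S(u-\varepsilon h)\le y$. Hence, by (2.3) and (3.15),

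$$\partial_tz_\varepsilon^-+Az_\varepsilon^-+(c_\varepsilon-L)z_\varepsilon^-=h,\qquad0\le c_\varepsilon\le Cv^{-\gamma}.\tag{3.18}$$

Weak differentiability would imply that $z_\varepsilon^+-z_\varepsilon^-\rightharpoonup0$ in $L^2$, and thus in $L^2(0,T;\mathcal V)$. We exclude this in each case.

**Case (a).** Let $t_0:=3T/4$ and $v(t):=\omega(|t-t_0|)/(2\omega(T))$. Then $v\in\mathcal Y$, $Av=0$ and $v^{-\gamma}\in L^1(0,T)$.

If $\varphi\ge0$ is nonincreasing and $\int_0^s\varphi\le C\omega(s)$ for small $s$, then $\varphi(|t-t_0|)\in\mathcal M_\omega$. This shows that $\partial_tv\in\mathcal M_\omega$. It also applies to $B(v)$. Indeed, for $\gamma>1$,

$$\int_0^s\omega^{1-\gamma}\le\omega(s)\int_0^s\omega^{-\gamma}\le C\omega(s).$$

For $\gamma=1$ and small $s$, the monotonicity of $\omega(s)/s$ gives

$$\int_0^s\ln\frac{2\omega(T)}\omega\le Cs\ln\frac1s\le C\omega(s)\int_s^1\frac1\omega\le C\omega(s).$$

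Thus $u\in\mathcal M_\omega$.

Let $h:=\mathbf 1_I(t)$, where $I\subset(T/2,t_0)$ is a compact interval of positive length. From (3.17) and continuity in time we get $z_\varepsilon^+(t_0)=0$. Since $h=0$ after $t_0$, the energy estimate yields

$$z_\varepsilon^+=0\quad\text{on }[t_0,T],\text{ for every }\varepsilon>0.\tag{3.19}$$

In contrast, (3.18) shows that $m(t):=\int_Xz_\varepsilon^-(t)$ satisfies $m'+Cv^{-\gamma}m\ge|X|\mathbf 1_I$. Therefore

$$m(t)\ge|X|\,|I|\exp\Big(-C\int_0^Tv^{-\gamma}\Big)>0\quad\text{for }t\ge t_0,$$

uniformly for small $\varepsilon$. This proves (a).

**Case (b).** Lemma 5.1 of the Appendix provides a time-independent $v\in\mathcal W$ and a positive functional $\sigma\in\mathcal V^*$ with

$$|Av|+\ln(1/v)\in\mathcal M_\omega,\quad1/v\in L^1(X),\quad\langle\sigma,1\rangle=1,\quad\langle\sigma,v\rangle=0.$$

By (3.16), $u\in\mathcal M_\omega$. Since $|\theta'|\le C\sqrt\theta$, we infer from (3.15) that

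$$|\partial_t\Phi(y)|\le C\,\frac{|\theta'|+\theta|\partial_t\bar y|}{\theta+v}\le C\big(v^{-1/2}+|\partial_t\bar y|\big)\in L^2.$$

Hence $u\in H^1(0,T;\mathcal H)$. Clearly, $u$ is independent of time for $t\ge T/2$.

Let $h=1$, and put $\bar\sigma(\varphi):=\frac2T\int_{T/2}^T\langle\sigma,\varphi(t)\rangle\,dt$. By (3.17) and positivity, $\bar\sigma(z_\varepsilon^+)=0$.

For $0<\tau\le1$, let $\zeta:=\ln\big((M+1)/(z_\varepsilon^-+\tau)\big)\ge0$. Testing (3.18) with $1/(z_\varepsilon^-+\tau)$, and using $e^\zeta\ge\zeta^2/2$, we obtain

$$\frac d{dt}\int_X\zeta+\int_X|D\zeta|^2+\frac1{2(M+1)}\int_X\zeta^2\le\int_Xc_\varepsilon\le C.$$

We multiply by $t^2$, integrate over $(0,T)$, and absorb the term $\iint2t\zeta$ by Young's inequality. This bounds $\zeta$ in $L^2(T/2,T;\mathcal V)$. Hence $\bar\sigma(\zeta)\le C_0$, where $C_0$ is independent of $\varepsilon$ and $\tau$. By convexity,

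$$z_\varepsilon^-+\tau\ge e^{-\zeta}\ge e^{-C_0}(1+C_0-\zeta).$$

Applying $\bar\sigma$ and letting $\tau\to0$, we find that $\bar\sigma(z_\varepsilon^-)\ge e^{-C_0}$ for all small $\varepsilon$. This proves (b). ∎

Theorems 3.4 and 3.5 establish (I) and (II). To specialize them, let $\exp L^a$, for $a>0$, be the set of all $u$ such that $\exp(\kappa|u|^a)\in L^1$ for some $\kappa>0$.

**Corollary 3.6.** *Assume (A1) and (A2).*

*(i) Let $2\le q<\infty$. If $1/q+1/\gamma\le1$, then $\mathcal S:L^q\to\mathcal E$ is of class $C^1$. Otherwise it fails to be Gâteaux differentiable at some point. In particular, $\mathcal S\in C^1(L^2;\mathcal E)$ if and only if $\gamma\ge2$.*

*(ii) Let $\gamma=1$. Then $\mathcal S$ is strictly differentiable at all points of $\exp L^a$ if and only if $a\ge1$. It is strictly differentiable at all points of $\exp L^a\cap H^1(0,T;\mathcal H)$ if and only if $a\ge\frac12$.*

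*Proof.* For $u\in L^q$, the modulus $\omega:=\omega_{|u|+1}$ satisfies $\omega(s)\le Cs^{1-1/q}$. So (1.6) holds if $\gamma(1-1/q)\ge1$. Otherwise take $\omega(s)=s^\lambda$ with $1-1/q<\lambda<1/\gamma$. Then $\mathcal M_\omega\subset L^q$, and (1.6) fails.

For (ii), recall that $\exp L^a=\mathcal M_\omega$ with $\omega'(s)=(1+\ln^+(1/s))^{1/a}$; see [1, Ch. 4, Sect. 6]. Near zero, $\omega(s)$ is comparable to $s(\ln(1/s))^{1/a}$, and the claims follow from (1.6) and (1.7). ∎

**Remark 3.7.** Theorem 3.4 cannot be reduced to a separation result. For $\gamma=1$, take $v=|t-t_0|/(2T)$ in (3.14). Then $u\in\exp L^1$, so $\mathcal S$ is strictly differentiable at $u$. Yet $y(t_0)\equiv1$ and $f''(y)\notin L^1(Q)$.

## 4 The optimal control problem

We now consider the problem with full sparsity from [16], allowing unbounded control bounds:

**(CP)** Minimize, with $y=\mathcal S(u)$,

$$\frac12\iint\beta|y-y_d|^2+\frac{\beta_3}2\int_X|y(T)-y_T|^2+\iint\Big(\frac\nu2|u|^2+\alpha|u|\Big)$$

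over $\mathcal U_{\rm ad}:=\{u\in L^2:\rho_-\le u\le\rho_+\text{ a.e.}\}$.

We make two further assumptions.

**(A3)** The weights $\beta\ge0$, $\alpha\ge0$ and $\nu>0$ are constant in $\Omega$ and constant on $\Gamma$, and $\beta_3\ge0$ is a constant. Moreover, $y_d\in L^2$ and $y_T\in\mathcal V$.

**(A4)** The functions $\rho_\pm:X_T\to[-\infty,\infty]$ are measurable, and $\mathcal U_{\rm ad}\ne\emptyset$.

By Lemma 2.3 and statement 4 of Lemma 2.2, $\mathcal S$ maps weakly convergent sequences in $L^2$ to strongly convergent sequences in $\mathcal E$. Since $\nu>0$, problem (CP) has a solution.

Given a state $y$ and $b=\Phi'(y)$, let $p_k\in\mathcal Y$ solve

$$-\partial_tp_k+Ap_k+(b\wedge k-L)p_k=\beta(y-y_d),\qquad p_k(T)=\beta_3(y(T)-y_T).\tag{4.1}$$

If we split the data into positive and negative parts, the comparison principle represents $p_k$ as the difference of two nonnegative nonincreasing sequences. Hence $p_k$ converges in $L^2$, and we call its limit $p$ the *adjoint state*. If the untruncated adjoint system has a solution in $\mathcal Y$, then this solution equals $p$, by the argument of Lemma 2.3. In particular, $p$ is the adjoint state of [16] when $y$ is separated from $\pm1$.

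Only the admissible control of least absolute value,

$$\rho_0:=\max\{\rho_-,\min\{\rho_+,0\}\},$$

has to satisfy an integrability condition.

**Theorem 4.1** (Necessary optimality condition). *Assume (A1)–(A4), and let $\rho_0\in\mathcal M_\omega$ for a modulus satisfying (1.6). This is the case, in particular, if $\rho_-\le0\le\rho_+$. Let $u$ be locally optimal for (CP) in the sense of $L^2$, with adjoint state $p$. Then $\mathcal S$ is strictly differentiable at $u$, and*

$$u=\max\Big\{\rho_-,\min\Big\{\rho_+,-\frac1\nu\operatorname{sign}(p)\,(|p|-\alpha)^+\Big\}\Big\}\quad\text{a.e. in }X_T.\tag{4.2}$$

*In particular, a.e. on $\{\rho_-<0<\rho_+\}$, we have $u=0$ if and only if $|p|\le\alpha$.*

*Proof.* Let $y=\mathcal S(u)$, and let $0\le\bar p\in\mathcal Y$ solve

$$-\partial_t\bar p+A\bar p-L\bar p=\beta|y-y_d|,\qquad\bar p(T)=\beta_3|y(T)-y_T|.$$

Put $E:=\{|u|>|\rho_0|+\bar p/\nu\}$ and $h:=(\rho_0-u)\mathbf 1_E$. Then $u+\varepsilon h\in\mathcal U_{\rm ad}$ for $0<\varepsilon\le1$. Since $\rho_0$ lies between $0$ and $u$, we have $|u+\varepsilon h|\le|u|$ and $uh=-|u||h|$.

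Lemma 2.3 gives $|\mathcal S(u+\varepsilon h)-y|\le\varepsilon\Lambda_0|h|$. Testing the equation for $\bar p$ with $\Lambda_0|h|$, we see that the two tracking terms increase by at most $\varepsilon\iint\bar p|h|+C\varepsilon^2$. Local optimality therefore implies

$$\iint_E(\bar p-\nu|u|)\,|h|\ge0.$$

The integrand is negative on $E$, so $|E|=0$. Thus $u$ satisfies case (a) of (H) with $g=|\rho_0|$ and $w=\bar p/\min\nu$, and Theorem 3.4 applies.

Next we test (4.1) with $\Lambda_{b\wedge k}h$ for arbitrary $h\in L^2$ and use (3.13). This shows that the tracking terms have the derivative $h\mapsto\iint ph$ at $u$. The remaining part of the cost is convex, so $u$ minimizes the strictly convex functional

$$\tilde u\mapsto\iint\Big(p\tilde u+\frac\nu2|\tilde u|^2+\alpha|\tilde u|\Big)$$

over $\mathcal U_{\rm ad}$. The right-hand side of (4.2) minimizes the integrand pointwise. Its absolute value is at most $|\rho_0|+|p|/\nu$, so it belongs to $\mathcal U_{\rm ad}$ and equals $u$. ∎

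**Theorem 4.2** (Failure of the optimality condition). *Assume (A1) and (A2), let $\omega$ be a modulus violating (1.6), and let $\nu,\alpha$ be as in (A3). Take $\beta=0$ and $y_T=1$. Then there are $\rho_\pm\in\mathcal M_\omega$ such that, for all sufficiently large $\beta_3$, problem (CP) has a unique solution, and this solution violates (4.2).*

*Proof.* Take $u$, $y$, $v$ and $t_0$ from case (a) of Theorem 3.5. On $(T/2,t_0)$ we have $u=|v'|+\Phi(y)-Ly$, which tends to $+\infty$ as $t\nearrow t_0$. We may therefore choose the interval $I$ so that $u$ is positive and bounded on $X\times I$. Put $\rho_-:=u$ and $\rho_+:=u+\mathbf 1_I$.

By Lemma 2.3, every admissible state lies between $y$ and $\mathcal S(u+\mathbf 1_I)$. These two states agree at time $T$, by (3.19) with $\varepsilon=1$. So the tracking term is constant on $\mathcal U_{\rm ad}$, and $u$ is the unique optimal control.

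We have $b\le Cv^{-\gamma}$ and $p_k(T)=-\beta_3v(T)$. Comparison with the spatially constant solution for the coefficient $(Cv^{-\gamma})\wedge k$ gives, as $k\to\infty$,

$$p\le-\beta_3\,v(T)\exp\Big(-C\int_0^Tv^{-\gamma}\Big).$$

Hence $p+\nu u+\alpha<0$ on $X\times I$ for large $\beta_3$. There the right-hand side of (4.2) is strictly larger than $u$. ∎

Theorems 4.1 and 4.2 establish (III).

## 5 Appendix

**Lemma 5.1.** *Let $\omega$ be a modulus violating (1.7). Then there are $v\in\mathcal W$ with $0<v\le\frac12$ a.e., and $\sigma\in\mathcal V^*$ that is nonnegative on nonnegative functions, such that*

$$\langle\sigma,1\rangle=1,\qquad\langle\sigma,v\rangle=0,\qquad1/v\in L^1(X).$$

*Moreover, $|Av|+\ln(1/v)$, regarded as a function on $X_T$, belongs to $\mathcal M_\omega$.*

*Proof.* We may assume that $\omega(1)=1$ and that the ball $B_{3\lambda}(0)$ lies in $\Omega$ for some $\lambda>0$.

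**Step 1: branching numbers.** The sequence $a_j:=(32^j\omega(32^{-j}))^{1/2}$, $j\ge0$, is nondecreasing, and $a_0=1$. Since (1.7) fails, $\sum_j1/a_j<\infty$. Put $N_0:=1$. Let $N_{j+1}:=2N_j$ if $2N_j\le a_{j+1}$, and $N_{j+1}:=N_j$ otherwise.

At indices of the first kind, the $N_j$ are distinct powers of two. At the other indices, $1/N_j<2/a_{j+1}$. Consequently,

$$N_j\le\min\{a_j,2^j\},\qquad\sum_j\frac1{N_j}<\infty,\qquad j+1\le CN_j,\tag{5.1}$$

where the last inequality follows from the second by monotonicity.

**Step 2: the contact set.** Let $r_j:=\lambda8^{-j}$ and $F_0:=[0,\lambda]$. We obtain $F_{j+1}$ by keeping the first eighth of each interval of $F_j$, and also the last eighth if $N_{j+1}=2N_j$. Thus $F_j$ consists of $N_j$ disjoint closed intervals of length $r_j$. Put

$$K:=\Big(\bigcap_jF_j\Big)\times\{0\}\times[0,\lambda].$$

Let $\sigma$ be the product probability measure on $K$ that gives mass $1/N_j$ to each interval of $F_j$ and is uniform in the third variable. Then

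$$|\{\operatorname{dist}(\cdot,K)<r_j\}|\le CN_jr_j^2\le C\,32^{-j},\qquad\sigma(B_{r_j}(x))\le C\,\frac{r_j}{N_j}\quad\text{for all }x\in\mathbb R^3.\tag{5.2}$$

In particular, $K$ is a null set, and

$$\int\frac{d\sigma(x')}{|x-x'|}\le\frac1{r_0}+\sum_j\frac{\sigma(B_{r_j}(x))}{r_{j+1}}\le C.$$

So $\sigma$ has finite Newtonian energy and compact support in $\Omega$. It therefore defines a bounded positive functional on $H^1(\Omega)$, and hence on $\mathcal V$, which acts on continuous functions by integration.

**Step 3: the function $v$.** By mollification we find smooth functions $0\le\varphi_j\le1$ that vanish where $\operatorname{dist}(\cdot,K)\le r_{j+1}$, equal $1$ where $\operatorname{dist}(\cdot,K)\ge r_j$, and satisfy $|\nabla^i\varphi_j|\le Cr_j^{-i}$ for $i=1,2$. Put

$$v:=\kappa\sum_{j\ge0}N_j^2r_j^2\,\varphi_j,$$

with $\kappa>0$ so small that $v\le\frac12$. By (5.1), the series converges uniformly. It also converges in $H^2(\Omega)$, because its $j$-th term has norm at most $C4^j32^{-j/2}$ by (5.2). The function $v$ is constant near $\Gamma$ and vanishes exactly on $K$. Hence $v\in\mathcal W$ and $\langle\sigma,v\rangle=0$.

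On $S_j:=\{r_{j+1}\le\operatorname{dist}(\cdot,K)<r_j\}$ we have $v\ge C^{-1}N_j^2r_j^2$ and $|\Delta v|\le CN_j^2$. By (5.1) and (5.2),

$$\int_X\frac1v\le C+C\sum_j\frac1{N_j}<\infty.$$

Finally, put $G:=|Av|+\ln(1/v)$. This function is bounded a.e. outside $\bigcup_jS_j$. On $S_j$ it is at most $C(N_j^2+j+1)\le CN_j^2$. If $E\subset X_T$ and $|E|\le32^{-j}$, then $N_{i+1}\le2N_i$ implies

$$\iint_EG\le CN_j^2|E|+C\sum_{i\ge j}N_i^2\,32^{-i}\le CN_j^2\,32^{-j}\le C\,\omega(32^{-j}).$$

Since $\omega(32s)\le32\,\omega(s)$ and $G\in L^1$, it follows that $\omega_G\le C\omega$. ∎
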